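# Exact learning rates and confidence estimates for coefficient-based regularized regression with smooth kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression in the span of a kernel centered at the sample points, with an $\ell^2$ penalty on the coefficients. The kernel is $C^s$ and need not be symmetric or positive semi-definite. We determine the worst-case error of the clipped output up to constants, jointly in the sample size and the confidence level. The result covers every smoothness of the kernel, every power-type source condition, and every polynomial lower bound on the mass of small cubes. Clipping is unnecessary in the two extreme cases, arbitrary marginals and densities bounded below. In the latter case the algorithm is minimax optimal for every source exponent up to saturation, even when the regularization parameter must lie far below the reciprocal of the sample size. In general it is minimax optimal exactly above an explicit threshold.

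## 1. Introduction

This paper determines the learning rate of the regression algorithm with a sample dependent hypothesis space analyzed by Shi [11].

Let $X=[0,1]^n$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a Borel probability measure $\rho$ on $X\times[-1,1]$. Write $\rho_X$ for the marginal, $f_\rho(x)=\mathbb E(y|x)\in[-1,1]$ for the regression function, and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Fix $s>0$ and a kernel $K$ with
$$\|K(u,\cdot)\|_{C^s}\le1,\qquad \|K(\cdot,u)\|_{C^s}\le1\qquad(u\in X).\tag{1.1}$$
Here $\|f\|_{C^s}$ is the maximum of the uniform norms of the derivatives of order at most $d=\lceil s\rceil-1$ and of the $(s-d)$-Hölder constants of those of order $d$. Since $\rho_X$ may have any support, rescaling covers bounded outputs and restrictions of $C^s$ kernels to arbitrary compact subsets of $\mathbb R^n$.

Put $K_v=K(\cdot,v)$ and $\mathcal H_{K,\mathbf z}=\operatorname{span}\{K_{x_i}\}$. The algorithm returns $f_{\mathbf z,\lambda}=\sum_i\alpha_iK_{x_i}$, where $\alpha$ minimizes
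$$\frac1m\sum_{j=1}^m\Big(\sum_{i=1}^m\alpha_iK(x_j,x_i)-y_j\Big)^2+\lambda m\sum_{i=1}^m\alpha_i^2.\tag{1.2}$$
We also consider the clipped output $\Pi f_{\mathbf z,\lambda}$, where $\Pi f=\max\{-1,\min\{1,f\}\}$. Clipping never increases the error.

Let $L_Kg=\int K_v\,g(v)\,d\rho_X(v)$ and $T=L_KL_K^*$. The source condition is that $f_\rho$ lies in the range of $T^r$ for some $r>0$. Set
$$q=\min\{2r,2\},\qquad\beta=\frac n{n+2s}.$$

Sun and Wu [15] gave capacity independent rates for (1.2). The main theorem of [11] gives the rate $m^{-\gamma\min\{q,1\}}$ for $\gamma<2/(2+p)$. Its capacity index satisfies $p\ge2\beta$, with equality only for $s\le1$, so the exponent is always below $\min\{q,1\}/(1+\beta)$. At confidence $1-\delta$ the bound contains a power of $\log(1/\delta)$ that diverges as $\gamma$ approaches its limit.

Guo and Shi [4] later obtained minimax rates in terms of the singular system $(\sigma_\ell,\phi_\ell,\psi_\ell)$ of $L_K$; see also [8,19]. They assume that $\sum_\ell\sigma_\ell(\phi_\ell^2+\psi_\ell^2)$ is bounded. This holds for Mercer kernels, for which their rates can be faster than the worst case over (1.1). It does not follow from (1.1), which does not even make $L_K$ trace class.

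The scheme also resembles random feature regression [10], where the features are independent of the data. In that setting C. Wang [17] recently obtained optimal misspecified rates under an embedding condition of the type used in [3]. For $\lambda\ll1/m$, that analysis needs either more than $m$ features or a further leverage assumption.

Our purpose is to find the exact rate of (1.2) without such spectral assumptions. Two consequences illustrate the general result of Section 2. The first needs no hypothesis beyond those of [11].

**Theorem 1.** *Let $f_\rho$ lie in the range of $T^r$, and take $\lambda=m^{-1/\max\{1,q+\beta\}}$. For every $t\ge1$, with confidence $1-e^{-t}$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le Ct^2m^{-q/\max\{1,q+\beta\}},$$
*where $C$ is independent of $m$ and $t$.*

**Theorem 2.** *Suppose in addition that $\rho_X$ dominates a positive multiple of Lebesgue measure on $X$, and take $\lambda=m^{-1/(q+\beta)}$. With confidence $1-\exp(-m^{\min\{q,\beta\}/(q+\beta)})$,*
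$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le Cm^{-q/(q+\beta)}.$$

Both exponents are exact for the algorithm, and the second is minimax optimal for all $0<r\le1$. For example, let $n=2$, $s=1$ and $r=1/8$. The exponent in [11] is below $1/6$, while Theorems 1 and 2 give $1/4$ and $1/3$.

## 2. Key analysis

Throughout, $m\ge2$, $t\ge1$ and, in the upper bounds, $0<\lambda\le1$. The constants $C,c>0$ depend only on $n$, $s$ and the parameters of the conditions assumed. Dyadic cubes are taken half-open in such a way that each generation partitions $X$.

We describe the marginal by a dyadic form of a condition from [20].

**Definition 1.** For $n\le\tau<\infty$, a probability measure $\mu$ satisfies $(L_\tau)$ if $\mu(Q)\ge c_\tau h^\tau$ for every dyadic cube $Q\subset X$ of side $h$. Every probability measure satisfies $(L_\infty)$. We put
$$\theta=\frac\tau{\tau+2s}\in[\beta,1],\qquad\text{with }\theta=1\text{ for }\tau=\infty.$$

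### 2.1. Error decomposition

As in [11], let $g_\lambda=L_K^*(T+\lambda)^{-1}f_\rho$ and $f_\lambda=L_Kg_\lambda$. Then $g_\lambda$ attains the minimum
$$\mathcal D(\lambda)=\min_g\{\|L_Kg-f_\rho\|_\rho^2+\lambda\|g\|_\rho^2\}.$$

**Definition 2.** For $0<q\le2$, condition $(A_q)$ holds if, for all $0<\lambda\le1$,
$$\mathcal D(\lambda)\le c_q\lambda^{\min\{q,1\}},\qquad\|f_\lambda-f_\rho\|_\rho^2\le c_q\lambda^q.$$

For $q\le1$ the second inequality follows from the first, and $(A_q)$ is the hypothesis of [11, Theorem 3].

It is convenient to allow general centers $\xi_1,\dots,\xi_k$ with $m\le k\le2m$. Define
$$\Phi w=\frac1k\sum_jw_jK_{\xi_j},\qquad|w|^2=\frac1k\sum_jw_j^2,\qquad\|f\|_{\mathbf x}^2=\frac1m\sum_if(x_i)^2.$$
Let $A:(\mathbb R^k,|\cdot|)\to(\mathbb R^m,\|\cdot\|_{\mathbf x})$ send $w$ to the sample values of $\Phi w$. In formulas involving $A$, functions are identified with their sample values. Put
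$$\hat w=(A^*A+\lambda)^{-1}A^*\mathbf y,\qquad w^0=(A^*A+\lambda)^{-1}A^*f_\rho.$$
Thus $\hat w$ minimizes $\|Aw-\mathbf y\|_{\mathbf x}^2+\lambda|w|^2$, and $\Phi\hat w=f_{\mathbf z,\lambda}$ when the centers are the $x_i$. Comparison with $w=0$ gives
$$\|\Phi\hat w\|_\infty\le|\hat w|\le\lambda^{-1/2}.\tag{2.1}$$

**Proposition 1.** *We have*
$$\|\Phi\hat w-f_\rho\|_{\mathbf x}^2+\lambda|\hat w|^2\le4\mathcal D_{\mathbf x}+4\mathcal H+2\mathcal S,$$
*where the approximation, hypothesis and sample errors are*
$$\mathcal D_{\mathbf x}=\|f_\lambda-f_\rho\|_{\mathbf x}^2,\qquad\mathcal H=\min_w\{\|\Phi w-f_\lambda\|_{\mathbf x}^2+\lambda|w|^2\},$$
$$\mathcal S=\|\Phi(\hat w-w^0)\|_{\mathbf x}^2+\lambda|\hat w-w^0|^2.$$

*Proof.* The left side is at most $2\mathcal S+2(\|\Phi w^0-f_\rho\|_{\mathbf x}^2+\lambda|w^0|^2)$. Since $w^0$ minimizes the last bracket, we may replace it by the vector attaining $\mathcal H$. The triangle inequality finishes the proof. ∎

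This decomposition is in the empirical norm. We pass to $\|\cdot\|_\rho$ only at the end, which avoids the iteration used in [11].

### 2.2. Measuring the capacity by local polynomials

Let $B_R$ consist of the functions $\int K_v\,d\nu(v)$, where $\nu$ is a signed measure of total variation at most $R$. Then $\Phi w\in B_{|w|}$ and $L_Kg\in B_{\|g\|_\rho}$. Let $N(F,\epsilon)$ be the least size of an $\epsilon$-net for $F$ in the uniform norm, consisting of Borel functions.

The first lemma is a form of local polynomial reproduction, a tool applied to coefficient-based schemes in [18].

**Lemma 1.** *There is a power of two $L=L(n,s)$ with the following property. Let $Q$ be a dyadic cube of side $h$, and let a probability measure $\mu$ give mass at least $\eta>0$ to each dyadic subcube of side $h/L$. Then there is a linear map $P_Qf(u)=\int a_uf\,d\mu$ into the polynomials of degree at most $d$ such that*
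$$\sup_Q|P_Qf|\le C\min\{\|f\|_\infty,\ \eta^{-1/2}\|f1_Q\|_{L^2(\mu)}\},\qquad\sup_Q|f-P_Qf|\le Ch^s\|f\|_{C^s}.$$
*In particular, $\|a_u\|_{L^2(\mu)}^2\le C/\eta$ for $u\in Q$.*

*Proof.* Such a polynomial $p$ satisfies $\sup_Q|\nabla p|\le Ch^{-1}\sup_Q|p|$. For $L$ large, it follows that $|p|\ge\frac12\sup_Q|p|$ on one of the subcubes. Let $\nu$ be the average of the normalized restrictions of $\mu$ to the subcubes. Then $\sup_Q|p|\le2L^{n/2}\|p\|_{L^2(\nu)}$ and $\nu\le\eta^{-1}\mu|_Q$.

The orthogonal projection $P_Q$ in $L^2(\nu)$ therefore satisfies the first bound. It reproduces polynomials, so Taylor's theorem gives the second. ∎

If $\mu$ satisfies $(L_\tau)$ with $\tau<\infty$, we write $P$ for the map acting as $P_Q$ on each cube of side $h$. In this case $\eta=ch^\tau$.

The exponent $2\beta$ in the next lemma is known for $L^2$-type norms; see [12,13]. We need the uniform norm and a localized version.

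**Lemma 2.** *Let $0<\epsilon\le1$.*

(i) *We have $\log N(B_1,\epsilon)\le C\epsilon^{-2\beta}\log^2(2/\epsilon)$.*

(ii) *Let $\rho_X$ satisfy $(L_\tau)$ with $\tau<\infty$, let $h\le1$ be a power of two, and put $F_h=\{f\in B_1:\|f\|_\rho^2\le h^{\tau+2s}\}$. Then $\|f\|_\infty\le Ch^s$ on $F_h$, and*
$$\log N(F_h,\epsilon)\le C(1+h^{2s}\epsilon^{-2})\log^2\frac2{h\epsilon}.\tag{2.2}$$

*Proof.* Construct $P$ at scale $h$, using Lebesgue measure in (i) and $\rho_X$ in (ii). The kernel $E(u,v)=(K_v-PK_v)(u)$ is bounded by $Ch^s$. If $u,u'$ lie in one cube of side $h$, then
$$|E(u,v)-E(u',v')|\le C\big(|u-u'|/h+|u-u'|^{\min\{s,1\}}+|v-v'|^{\min\{s,1\}}\big).$$
Hence there is a partition of $X$ into $J$ cubes, with $\log(2J)\le C\log(2/(h\epsilon))$, such that $E$ oscillates by at most $\epsilon/4$ on each product of two cubes.

Every element of $(I-P)B_1$ is thus within $\epsilon/4$ of a convex combination of $2J$ fixed step functions bounded by $Ch^s$. Following Maurey's argument, draw $l=\lceil Ch^{2s}\epsilon^{-2}\log(4J)\rceil$ terms independently from this combination. By Hoeffding's inequality and a union bound over the $J$ cubes, their average is within $\epsilon/4$ of the combination with positive probability. There are at most $(2J)^l$ averages. So $\log N((I-P)B_1,\epsilon/2)$ is bounded by the right side of (2.2).

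For (i), $PB_1$ is a bounded subset of a space of dimension at most $Ch^{-n}$. Thus $\log N(PB_1,\epsilon/2)\le Ch^{-n}\log(2/\epsilon)$. Now take $h^{n+2s}\asymp\epsilon^2$.

For (ii), Lemma 1 gives
$$\sum_Q\sup_Q|Pf|^2\le Ch^{-\tau}\|f\|_\rho^2\le Ch^{2s}.$$
This proves the uniform bound. It also shows that $|Pf|$ exceeds $\epsilon/2$ on at most $Ch^{2s}\epsilon^{-2}$ cubes. Specifying such a cube and an $\epsilon/2$-approximation of its polynomial adds at most $C\log(2/(h\epsilon))$ to the entropy. On the other cubes we use zero. ∎

**Lemma 3.** *For all sample points and centers, $\operatorname{tr}\big(AA^*(AA^*+\lambda)^{-1}\big)\le C\lambda^{-\beta}$.*

*Proof.* Replace $K(u,\cdot)$ by its Taylor polynomials on the cubes of side $h$. This gives an operator $A_0$ of rank at most $Ch^{-n}$ with $\|A-A_0\|_{HS}\le Ch^s$. By the Eckart–Young theorem, the trace is at most $Ch^{-n}+Ch^{2s}/\lambda$. Take $h^{n+2s}\asymp\lambda$. ∎

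### 2.3. Statement of the general results

For $1\le t\le m$, put
$$\mathcal R(m,t)=m^{-\frac q{q+\beta}}+\Big(\frac tm\Big)^{\min\{1,\,q/\theta\}},\qquad\lambda_*=\max\Big\{m^{-\frac1{q+\beta}},\ \Big(\frac tm\Big)^{\frac1{\max\{q,\theta\}}}\Big\}.$$
Then $\lambda_*^q\le\mathcal R(m,t)\le2\lambda_*^q$.

**Theorem 3.** *Assume $(A_q)$ with $0<q\le2$, and let $\rho_X$ satisfy $(L_\tau)$ with $n\le\tau\le\infty$. Let $1\le t\le m$ and $\lambda_*\le\lambda\le1$. With confidence $1-e^{-t}$,*
$$\|\Pi f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\lambda^q.$$
*In particular, $\lambda=\lambda_*$ gives the bound $C\mathcal R(m,t)$. The same holds without clipping if $\tau=\infty$, or $q\ge1$, or $m\lambda^\theta\ge\log^3m$.*

For the lower bounds, let $\mathcal C(r,\tau)$ be the class of pairs $(K,\rho)$ such that:

- $K$ is symmetric and $\|K\|_{C^s(X\times X)}\le1$;
- $\rho_X$ satisfies $(L_\tau)$ with $c_\tau=1/2$;
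- $f_\rho=T^rg$ with $\|g\|_\rho\le1$.

**Theorem 4.** *Let $r>0$, $q=\min\{2r,2\}$ and $n\le\tau\le\infty$. For all sufficiently large $m$ and all $2\le t\le m$, the following hold in $\mathcal C(r,\tau)$.*

(i) *For every estimator $\hat f$, even a randomized one that knows $K$ and $\rho_X$, some pair gives $\|\hat f-f_\rho\|_\rho^2\ge c(m^{-2r/(2r+\beta)}+t/m)$ with probability at least $e^{-t}$.*

(ii) *For some pair, with probability at least $e^{-t}$, every $f\in\mathcal H_{K,\mathbf z}$ satisfies $\|\Pi f-f_\rho\|_\rho^2\ge c(t/m)^{2r/\theta}$.*

(iii) *For every deterministic $\lambda>0$, some pair gives $\|\Pi f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge c\mathcal R(m,t)$ with probability at least $e^{-t}$.*

Thus $\mathcal R(m,t)$ is the exact worst-case order of the clipped algorithm. It is also exact without clipping when $\tau=\infty$ or $q+\beta>\theta$, and the latter always holds for $\tau=n$. In the remaining case our bound for the unclipped output is $C\mathcal R(m,\max\{t,\log^3m\})$ for large $m$. We do not know whether this logarithm is needed.

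The obstruction in Theorem 4(ii) disappears when centers are added.

**Theorem 5.** *Assume $(A_q)$ with $0<q\le1$, and let $\rho_X$ be arbitrary. Use as centers $x_1,\dots,x_m$ and $m$ further independent uniform points of $X$. With $\lambda=m^{-1/(q+\beta)}$,*
$$\mathbb E\|\Pi\Phi\hat w-f_\rho\|_\rho^2\le Cm^{-q/(q+\beta)}.$$

Consequently, for $r\le1$ and fixed $t\ge2$, the minimax order on $\mathcal C(r,\tau)$ is $m^{-2r/(2r+\beta)}$ for every $\tau$. The clipped algorithm (1.2) attains it if and only if
$$2r+\frac n{n+2s}\ge\frac\tau{\tau+2s}.$$
This threshold has the form of the embedding threshold in [3].

## 3. Estimates for the approximation error

The following standard fact links the two regularity conditions; compare [11, Proposition 4].

**Proposition 2.** *If $f_\rho=T^rg$, then $(A_q)$ holds with $q=\min\{2r,2\}$ and $c_q=\|g\|_\rho^2$.*

*Proof.* We have $\|T\|\le1$, $f_\rho-f_\lambda=\lambda(T+\lambda)^{-1}f_\rho$ and $\mathcal D(\lambda)=\lambda\langle f_\rho,(T+\lambda)^{-1}f_\rho\rangle_\rho$. Apply the inequality $\lambda\sigma^a/(\sigma+\lambda)\le\lambda^{\min\{a,1\}}$, valid for $0\le\sigma\le1$, with $a=r$ and $a=2r$. ∎

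Since $e^a\le1+2a$ on $[0,1]$, Chernoff's method shows that a fixed bounded function $\phi$ satisfies, with confidence $1-e^{-t}$,
$$\|\phi\|_{\mathbf x}^2\le2\|\phi\|_\rho^2+\|\phi\|_\infty^2\,t/m.\tag{3.1}$$

**Proposition 3.** *Under $(A_q)$ and $(L_\tau)$, we have $\|f_\lambda-f_\rho\|_\infty^2\le C(1+\lambda^{q-\theta})$. Hence, with confidence $1-e^{-t}$,*
$$\mathcal D_{\mathbf x}\le C\big(\lambda^q+(1+\lambda^{q-\theta})t/m\big).$$

*Proof.* We have $\|f_\lambda\|_{C^s}^2\le\|g_\lambda\|_\rho^2\le c_q\lambda^{\min\{q,1\}-1}$. This proves the first claim when $q\ge1$ or $\tau=\infty$. Otherwise construct $P$ from $\rho_X$ at a scale with $h^{\tau+2s}\asymp\lambda$. By Lemma 1,
$$\begin{aligned}\|f_\lambda\|_\infty&\le\|f_\lambda-Pf_\lambda\|_\infty+\|P(f_\lambda-f_\rho)\|_\infty+\|Pf_\rho\|_\infty\\&\le C\big(h^s\lambda^{(q-1)/2}+h^{-\tau/2}\lambda^{q/2}+1\big).\end{aligned}$$
The first two terms are both of order $\lambda^{(q-\theta)/2}$. The second claim follows from (3.1). ∎

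## 4. Estimates for the hypothesis error

We use the following inequality of Pinelis [9, Theorem 4.1]. Let $\zeta_i$ be independent centered random vectors in a separable Hilbert space, with $\|\zeta_i\|\le M$ and $\sum\mathbb E\|\zeta_i\|^2\le V$. Then, with an absolute constant $C$,
$$\Big(\mathbb E\Big\|\sum\zeta_i\Big\|^p\Big)^{1/p}\le C(\sqrt{pV}+pM),\qquad p\ge2.\tag{4.1}$$

The next lemma handles the double use of the sample points as centers and as evaluation points.

**Lemma 4.** *Let $I\subset\{1,\dots,m\}$ with $|I|\ge m/2$. Let $\rho_I$ be the empirical measure of $(x_i)_{i\in I}$, and regard the other $x_j$ as fixed. For $\|g\|_\rho\le G$, put*
$$\bar g=g\,1\{|g|\le G\sqrt{m/t}\},\qquad\nu=g\rho_X-\bar g\rho_I.$$
*Let $E$ be a Borel kernel with $|E|\le1$, and let $b$ be a Borel map from $X$ to the unit ball of a separable Hilbert space. With confidence $1-3e^{-t}$,*
$$\int\bar g^2d\rho_I\le4G^2,\qquad\Big\|\int b\,d\nu\Big\|+\Big\|\int E(\cdot,v)\,d\nu(v)\Big\|_{\mathbf x}\le CG\sqrt{t/m}.$$

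*Proof.* The first bound is (3.1). The measure $(g-\bar g)\rho_X$ has total variation at most $G\sqrt{t/m}$, so we may replace $\nu$ by $\nu_0=\bar g(\rho_X-\rho_I)$.

For $\int b\,d\nu_0$, use (4.1) with $p=2t$, $V=2G^2/m$ and $M=4G/\sqrt{mt}$, and then Markov's inequality.

Now let $U=\int E(\cdot,v)\,d\nu_0(v)$. Conditionally on $x_j$, the summands of $U(x_j)$ with $i\ne j$ are independent and centered, with the same $V$ and $M$. The summand $i=j$, if present, is at most $M$ in absolute value. Hence $\mathbb E|U(x_j)|^p\le(CG\sqrt{t/m})^p$. By convexity, $\|U\|_{\mathbf x}^p\le m^{-1}\sum_j|U(x_j)|^p$, and Markov's inequality applies again. ∎

Part (i) below uses the transitional function of [11] with a truncation. Part (ii) is what permits $\lambda\ll1/m$. It uses control variates built from independent random points, an idea from numerical integration; see [7]. The splitting of the centers occurs only in the proof.

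**Proposition 4.** (i) *If the centers are the $x_i$, then with confidence $1-3e^{-t}$,*
$$\mathcal H\le C\Big(1+\frac t{m\lambda}\Big)\mathcal D(\lambda).$$

(ii) *Suppose the centers consist of two independent families: $(x_i)_{i\in I}$ with $|I|\ge m/2$, and at least $m/3$ independent draws from a measure $\mu$ satisfying $(L_\tau)$ with $\tau<\infty$. Suppose the second family contains the $x_j$ with $j\notin I$. If $t\le4m\lambda^\theta$, then with confidence $1-5e^{-t}$,*
$$\mathcal H\le C\mathcal D(\lambda).$$

*Proof.* Write $g=g_\lambda$, so that $\lambda\|g\|_\rho^2\le\mathcal D(\lambda)$. For (i), apply Lemma 4 to the whole sample with $E=K$, and take $w_i=\bar g(x_i)$.

For (ii), let $C_1$ be a large constant. If $C_1\lambda^\theta>1$, then $w=0$ gives $\mathcal H\le\|g\|_\rho^2\le C\mathcal D(\lambda)$. Otherwise choose a power of two $h\le1$ with $C_1\lambda^\theta\le h^\tau\le2^\tau C_1\lambda^\theta$. Then
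$$mh^\tau\ge C_1t/4,\qquad h^{\tau+2s}\le C\lambda.\tag{4.2}$$

*Step 1: a local scale.* Let $\hat\mu$ be the empirical measure of the second family. Call a dyadic cube of side $h'$ *good* if each of its dyadic subcubes of side $h'/L$ has $\hat\mu$-mass at least $\frac12c_\tau(h'/L)^\tau$. By Chernoff's bound and (4.2), for $C_1$ large, a given cube of side $2^jh$ with $j\ge0$ fails to be good with probability at most
$$L^n\exp(-c\,2^{j\tau}mh^\tau)\le e^{-2^jt}.$$
In particular $X$ is good with confidence $1-e^{-t}$.

On this event, let $Q(v)$ be the smallest good cube of side at least $h$ containing $v$. If its side is $2^jh$, put $\omega(v)=2^{js}$. When $j\ge1$, the cube of side $2^{j-1}h$ containing $v$ is not good. Therefore
$$\mathbb E\Big[1_{\{X\text{ good}\}}\int_{\{\omega>1\}}g^2\omega^2d\rho_X\Big]\le\|g\|_\rho^2\sum_{j\ge1}4^{js}e^{-2^{j-1}t}\le Ce^{-t}\|g\|_\rho^2.$$
By Markov's inequality, with confidence $1-2e^{-t}$, the cube $X$ is good and $\|g\omega\|_\rho\le G:=C\|g\|_\rho$. We condition on such a second family.

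*Step 2: the coefficients.* Apply Lemma 1 to $K(u,\cdot)$ on $Q(v)$ with the measure $\hat\mu$. This gives
$$K(u,v)=\int a_v(\xi)K(u,\xi)\,d\hat\mu(\xi)+E(u,v),$$
where $\|a_v\|_{L^2(\hat\mu)}\le Ch^{-\tau/2}$ and $|E(u,v)|\le Ch^s\omega(v)$. Put
$$g_1=g\,1\{|g|\omega\le G\sqrt{m/t}\},\qquad\nu=g\rho_X-g_1\rho_I,\qquad g_2=\int a_v\,d\nu(v)\in L^2(\hat\mu).$$
Then
$$f_\lambda=\int K_v\,g_1(v)\,d\rho_I(v)+\int K_\xi\,g_2(\xi)\,d\hat\mu(\xi)+\int E(\cdot,v)\,d\nu(v).$$
Each family contains at least $k/6$ centers. So the first two terms form a function $\Phi w$ with
$$|w|^2\le6\big(\|g_1\|_{L^2(\rho_I)}^2+\|g_2\|_{L^2(\hat\mu)}^2\big).$$

Apply Lemma 4 to the function $g\omega$, the map $a_v/(Ch^{-\tau/2}\omega(v))$ and the kernel $E(u,v)/(Ch^s\omega(v))$. With (4.2), it gives
$$\|g_1\|_{L^2(\rho_I)}\le2G,\qquad\|g_2\|_{L^2(\hat\mu)}\le CGh^{-\tau/2}\sqrt{t/m}\le CG,$$
$$\|\Phi w-f_\lambda\|_{\mathbf x}\le CGh^s\sqrt{t/m}\le CG\sqrt\lambda.$$
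Hence $\mathcal H\le C\lambda G^2\le C\mathcal D(\lambda)$. ∎

For $q>1$ the penalty is larger than the error we aim for, so we estimate the residual separately.

**Proposition 5.** *Assume $(A_q)$ with $1<q\le2$, let the centers be the $x_i$, and put $\kappa=1+t/(m\lambda)$. With confidence $1-7e^{-t}$,*
$$\|\Phi w^0-f_\rho\|_{\mathbf x}^2\le C(\lambda^q+\kappa t/m).$$

*Proof.* Let $e_\lambda=(f_\rho-f_\lambda)/\sqrt\lambda$, so that $\sqrt\lambda\,g_\lambda=L_K^*e_\lambda$ pointwise. Both $e_\lambda$ and $g_\lambda$ have $L^2_{\rho_X}$-norm at most $C$ and uniform norm at most $C\lambda^{-1/2}$. With $G=C\sqrt\kappa$, neither is changed by the truncation in Lemma 4. Applying that lemma to $K$ and to its transpose gives
$$\|f_\lambda-Ag_\lambda\|_{\mathbf x}+\|\sqrt\lambda\,g_\lambda-A^*e_\lambda\|_{\mathbf x}\le C\sqrt{\kappa t/m}.$$
With $S=\lambda(AA^*+\lambda)^{-1}$, we have the identity
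$$f_\rho-Aw^0=Sf_\rho=\sqrt\lambda\,e_\lambda+S(f_\lambda-Ag_\lambda)+\lambda^{-1/2}SA(\sqrt\lambda\,g_\lambda-A^*e_\lambda).$$
Here $\|S\|\le1$ and $\|SA\|\le\sqrt\lambda$. Finally, $\lambda\|e_\lambda\|_{\mathbf x}^2=\mathcal D_{\mathbf x}\le C(\lambda^q+t/m)$ by Proposition 3. ∎

## 5. Estimates for the sample error

**Proposition 6.** *For the centers of (1.2) or of Theorem 5, with confidence $1-e^{-t}$,*
$$\mathcal S\le C(\lambda^{-\beta}+t)/m.$$

*Proof.* Condition on the inputs and centers. Let $\varepsilon_i=y_i-f_\rho(x_i)$ and $H=AA^*(AA^*+\lambda)^{-1}$. Then $m\mathcal S=\varepsilon^\top H\varepsilon$.

Hoeffding's lemma gives $\mathbb Ee^{a^\top\varepsilon}\le e^{a^\top a/2}$ for all $a\in\mathbb R^m$. For such a vector and any positive semi-definite $H$, the inequality of [6] states that, with confidence $1-e^{-t}$,
$$\varepsilon^\top H\varepsilon\le\operatorname{tr}H+2\sqrt{t\operatorname{tr}H^2}+2\|H\|t.$$
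Since $\|H\|\le1$, the right side is at most $2\operatorname{tr}H+3t$. Now use Lemma 3. ∎

It remains to compare the two norms. We use a level set argument of the kind found in work on restricted isometries and sampling discretization [1,2,5]. The conclusion is akin to the optimistic bounds of [14].

**Lemma 5.** *Let $F$ be a set of Borel functions bounded by $b$. Put $\epsilon_j=b2^{-j}$ and $H_j=\log N(F,\epsilon_j)$, and let $J\in\mathbb N\cup\{\infty\}$. With confidence $1-e^{-t}$, every $f\in F$ satisfies*
$$\|f\|_\rho^2\le C\Big\{\|f\|_{\mathbf x}^2+\epsilon_J^2+\frac1m\Big(b^2t+\sum_{j=1}^J\epsilon_j^2H_j\Big)\Big\}.$$

*Proof.* Let $\hat\rho$ be the empirical measure of the inputs. A Borel set $U$ satisfies $\mathbb Ee^{-m\hat\rho(U)}\le e^{-m\rho_X(U)/2}$. Hence $\rho_X(U)\le2\hat\rho(U)+2a/m$ with confidence $1-e^{-a}$.

Apply this with $a=t+j+H_j$ to the sets $\{|\phi|>2\epsilon_j\}$, where $\phi$ runs through a minimal $\epsilon_j$-net and $j\ge1$. The total failure probability is at most $e^{-t}$. If $\|f-\phi\|_\infty\le\epsilon_j$, then
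$$\{|f|>3\epsilon_j\}\subset\{|\phi|>2\epsilon_j\}\subset\{|f|>\epsilon_j\}.$$
Therefore
$$\rho_X(|f|>3\epsilon_j)\le2\hat\rho(|f|>\epsilon_j)+2(t+j+H_j)/m.$$
Multiply by $\epsilon_j^2$ and sum, using the pointwise bounds
$$f^2\le9\epsilon_J^2+36\sum_{j=1}^J\epsilon_j^21_{\{|f|>3\epsilon_j\}},\qquad\sum_j\epsilon_j^21_{\{|f|>\epsilon_j\}}\le\tfrac43f^2.\qquad∎$$

**Proposition 7.** *Let $R\ge1$. Each of the following holds with confidence $1-e^{-t}$, simultaneously for all $f\in B_R$.*

(a) $\|f-f_\rho\|_\rho^2\le C(\|f-f_\rho\|_{\mathbf x}^2+R^2t/m)$.

(b) $\|\Pi f-f_\rho\|_\rho^2\le C\big(\|f-f_\rho\|_{\mathbf x}^2+(R^{2\beta}\log^2(2R)+t)/m\big)$.

(c) *Let $\rho_X$ satisfy $(L_\tau)$ with $\tau<\infty$. If $h\le1$ is a power of two and $mh^\tau\ge C_2(t+\log^3m)$ for a suitable constant $C_2\ge1$, then $\|f\|_\rho^2\le C\|f\|_{\mathbf x}^2+R^2h^{\tau+2s}$.*

*Proof.* For (a), apply Lemma 5 to $B_R-f_\rho$ with $b=2R$ and $J=\infty$. Lemma 2(i) gives $H_j\le C4^{j\beta}j^2$, and the series converges because $\beta<1$.

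For (b), apply it to $\Pi(B_R)-f_\rho$ with $b=2$ and $J=\infty$. Clipping is a contraction, so $H_j\le C(2^jR)^{2\beta}\log^2(2^jR)$.

For (c), apply it to $F_h$ with $b=Ch^s$ and $J=\lceil\log_2m\rceil$. Since $h\ge m^{-1/\tau}$, Lemma 2(ii) gives $\epsilon_j^2H_j\le Ch^{2s}\log^2m$ for $j\le J$. For $C_2$ large, every $f\in F_h$ then satisfies
$$\|f\|_\rho^2\le C\|f\|_{\mathbf x}^2+Ch^{2s}\frac{t+\log^3m}m\le C\|f\|_{\mathbf x}^2+\tfrac12h^{\tau+2s}.$$
For $f\in B_1\setminus F_h$, apply this to $h^{s+\tau/2}f/\|f\|_\rho\in F_h$ to obtain $\|f\|_\rho^2\le2C\|f\|_{\mathbf x}^2$. Scaling by $R$ finishes the proof. ∎

## 6. Estimates for the total error

### 6.1. A bound for arbitrary marginals

**Proposition 8.** *Assume $(A_q)$ and $m^{-1/(q+\beta)}\le\lambda\le1$, and put $\kappa=1+t/(m\lambda)$. With confidence $1-20e^{-t}$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C(\kappa^2\lambda^q+\kappa t/m).$$

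*Proof.* Let $\bar q=\min\{q,1\}$. Note that $\lambda^{-\beta}/m\le\lambda^q$ and $t/m\le\kappa\lambda$. Propositions 1, 3 (with $\theta=1$), 4(i) and 6 give
$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathbf x}^2+\lambda|\hat w|^2\le C\kappa\lambda^{\bar q}.$$
Thus $f_{\mathbf z,\lambda}\in B_R$ with $R^2=C\kappa\lambda^{\bar q-1}$. If $q\le1$, Proposition 7(a) gives the claim. If $q>1$, Propositions 5 and 6 improve the bound on the empirical error to $C(\lambda^q+\kappa t/m)$. Proposition 7(a) then applies with $R^2=C\kappa$. ∎

### 6.2. Deriving the learning rates

In the proofs of Theorems 1 and 3 we use the preceding estimates with $4t$ in place of $t$. The total failure probability is then at most $20e^{-4t}\le e^{-t}$.

**Proof of Theorem 3.** The condition $\lambda\ge\lambda_*$ gives
$$\lambda^{-\beta}/m\le\lambda^q,\qquad t/m\le\min\{\lambda^q,\lambda^\theta\}.$$
If $\tau=\infty$ or $q\ge1$, then $t/m\le\lambda$, and Proposition 8 proves the result without clipping.

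Now let $\tau<\infty$ and $q<1$. Apply Proposition 4(ii) with $I=\{1,\dots,\lceil m/2\rceil\}$, $\mu=\rho_X$, and the remaining inputs as the second family. With Propositions 1, 3 and 6, it gives
$$\mathcal D_{\mathbf x}+\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathbf x}^2+\lambda|\hat w|^2\le C\lambda^q.\tag{6.1}$$
So $f_{\mathbf z,\lambda}$ and $f_{\mathbf z,\lambda}-f_\lambda$ lie in $B_R$ with $R^2=C\lambda^{q-1}$. Moreover,
$$\frac{R^{2\beta}\log^2(2R)}m\le C\,\frac{\lambda^{-\beta}}m\,\lambda^{q\beta}\log^2\frac2\lambda\le C\lambda^q.\tag{6.2}$$
Proposition 7(b) now proves the bound for the clipped output.

Suppose also that $m\lambda^\theta\ge\log^3m$, so that $4t+\log^3m\le5m\lambda^\theta$. If $5C_2\lambda^\theta>1$, then $\lambda\ge c$ and (2.1) suffices. Otherwise take a power of two $h\le1$ with $5C_2\lambda^\theta\le h^\tau\le C\lambda^\theta$. Proposition 7(c) and (6.1) give
$$\|f_{\mathbf z,\lambda}-f_\lambda\|_\rho^2\le C\lambda^q+CR^2\lambda\le C\lambda^q.$$
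Together with $(A_q)$, this completes the proof. ∎

**Proof of Theorem 1.** The chosen $\lambda$ satisfies $\lambda\ge m^{-1/(q+\beta)}$, $\lambda\ge1/m$ and $\lambda^q\ge1/m$. Propositions 2 and 8 apply with $\kappa\le5t$. ∎

**Proof of Theorem 2.** Here $\tau=n$ and $\theta=\beta$. For $t=m^{\min\{q,\beta\}/(q+\beta)}$ we have $\lambda_*=m^{-1/(q+\beta)}$. Also $m\lambda_*^\beta=m^{q/(q+\beta)}\ge\log^3m$ for large $m$, so Theorem 3 applies without clipping. The remaining values of $m$ are covered by (2.1). ∎

**Proof of Theorem 5.** We may assume that $m$ is large. Take $t=\log m$, so that $t\le4m\lambda^\beta$. Apply Proposition 4(ii) with $I=\{1,\dots,m\}$ and $\mu$ equal to Lebesgue measure. With Propositions 1 and 6, it gives
$$\|\Phi\hat w-f_\rho\|_{\mathbf x}^2+\lambda|\hat w|^2\le CW,\qquad W=\lambda^q+\mathcal D_{\mathbf x}.$$
Apply Proposition 7(b) for every power of two $R\in[1,2\lambda^{-1/2}]$. By (2.1), one of these satisfies $|\hat w|^2\le R^2\le CW/\lambda$. Outside an event of probability at most $C(\log m)/m$, we obtain
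$$\|\Pi\Phi\hat w-f_\rho\|_\rho^2\le CW+\frac Cm\Big((W/\lambda)^\beta\log^2\frac2\lambda+\log m\Big).$$
On the exceptional event the error is at most $4$. Since $\mathbb EW\le C\lambda^q$, Jensen's inequality and the calculation (6.2) prove the theorem. ∎

### 6.3. Choosing the parameter from the data

The value $\lambda_*$ depends on the confidence level and on unknown exponents. The usual hold-out method removes this dependence.

**Corollary 1.** *Let $\hat f$ minimize the empirical error among $\Pi f_{\mathbf z,2^{-j}}$, $0\le j\le m$, on a second independent sample of size $m$. Under $(A_q)$ and $(L_\tau)$, for every $1\le t\le m$, with confidence $1-2e^{-t}$,*
$$\|\hat f-f_\rho\|_\rho^2\le C\mathcal R(m,t).$$

*Proof.* We may assume that $m$ is large, so that the grid contains a value in $[\lambda_*,2\lambda_*]$. Theorem 3 applies to the corresponding candidate.

Condition on $\mathbf z$. For each candidate $f$, the variable $\zeta=(f(x)-y)^2-(f_\rho(x)-y)^2$ satisfies $|\zeta|\le4$, $\mathbb E\zeta=\|f-f_\rho\|_\rho^2$ and $\mathbb E\zeta^2\le16\,\mathbb E\zeta$. By Bernstein's inequality, with confidence $1-e^{-t}$, every one of the empirical means is within $\frac12\mathbb E\zeta+C(t+\log m)/m$ of its expectation. So the error of $\hat f$ is at most three times the best candidate's error plus $C(t+\log m)/m$, and the last term is at most $C\mathcal R(m,t)$. ∎

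## 7. Lower bounds

Fix a nonzero $b\in C_c^\infty((0,1)^n)$ with $0\le b\le1$, and put $\gamma_0=\int b^2$. For a power of two $h\le1$, let $b_1,\dots,b_N$ be its rescaled copies on the $N=h^{-n}$ dyadic cubes of side $h$. Let $(W_{ij})$ be the symmetric Sylvester–Hadamard matrix of order $N$, and set
$$K^h(u,v)=c_0h^s\sum_{i,j}W_{ij}\,b_i(u)b_j(v).$$
The summands have disjoint supports, so $\|K^h\|_{C^s}\le1$ for a small $c_0\le1$ independent of $h$. For the uniform marginal, $T$ acts on $\operatorname{span}\{b_i\}$ as multiplication by $\sigma=c_0^2\gamma_0^2h^{n+2s}$.

**Proof of Theorem 4.** (i) Use $K^h$, the uniform marginal, and labels in $\{-1,1\}$ with regression functions $a\sum_i\epsilon_ib_i$, where $\epsilon_i=\pm1$ and $a=\sigma^r/2$. These pairs belong to $\mathcal C(r,\tau)$.

Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $4ma^2h^n$. Take the largest $h$ for which this is at most $1/2$. Then $a^2\asymp m^{-2r/(2r+\beta)}$, and neighboring laws are within total variation distance $1/2$.

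We follow Assouad's method [16]. Under uniformly random signs, the estimates $\hat\epsilon_i=\operatorname{sign}\langle\hat f,b_i\rangle_\rho$ make at least $N/4$ errors on average. So for some sign vector they make at least $N/8$ errors with probability at least $1/7>e^{-2}$. Each error contributes at least $a^2\gamma_0h^n$ to $\|\hat f-f_\rho\|_\rho^2$. This gives the first term.

For the second term, take $K\equiv1$, labels in $\{-1,1\}$, and $f_\rho\equiv\pm a$ with $a^2=t/(16m)$. The divergence between the two laws is at most $t/4$. When the divergence is $D$, every test errs with probability at least $\frac14e^{-D}$ under one of the laws [16, Theorem 2.2]. Thus the squared error is at least $a^2$ with probability at least $\frac14e^{-t/4}\ge e^{-t}$. Taking the larger of the two terms proves (i).

(ii) If $\tau<\infty$, let $h$ be the largest power of two with $p:=h^\tau\le t/(2m)$. If $\tau=\infty$, let $h=1/2$ and $p=t/(2m)$. In both cases $h\le1/2$, $p\le1/2$ and $h^{2s}p\asymp(t/m)^{1/\theta}$.

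Let $\rho_X$ give mass $p$ to the cube $Q_1$ carrying $b_1$, and be uniform on $Q_1$ and on its complement. For $\tau<\infty$ its density is $h^{\tau-n}$ on $Q_1$ and at least $1$ elsewhere. Hence $(L_\tau)$ holds with $c_\tau=1/2$.

Take $K(u,v)=c_0h^s(b_1(u)+b_1(v))$, decreasing $c_0$ if necessary. On $\operatorname{span}\{1,b_1\}$, the eigenvalues of $L_K$ are
$$c_0h^s\big(\langle1,b_1\rangle_\rho\pm\|b_1\|_\rho\big).$$
Since $\|b_1\|_\rho^2=\gamma_0p$ and $\langle1,b_1\rangle_\rho\le\sqrt p\,\|b_1\|_\rho$, we have $T\ge ch^{2s}p$ on this span. So the constant label $y=(ch^{2s}p)^r$ defines a pair in $\mathcal C(r,\tau)$.

With probability $(1-p)^m\ge e^{-2pm}\ge e^{-t}$, no input falls in $Q_1$. Every function in $\mathcal H_{K,\mathbf z}$ then vanishes outside $Q_1$, so its squared error after clipping is at least $\frac12(ch^{2s}p)^{2r}$.

(iii) For $r\le1$ this follows from (i) and (ii). For $r>1$, part (i) supplies the term $t/m$, and it remains to produce an error of order $\lambda_0^2$, where $\lambda_0=m^{-1/(2+\beta)}$.

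If $\lambda\ge\lambda_0$, take $K\equiv1$ and $y\equiv1$. Then $f_{\mathbf z,\lambda}\equiv1/(1+\lambda)$, and the squared error is at least $\lambda_0^2/4$.

If $\lambda<\lambda_0$, take $K^h$ with $h^{n+2s}\asymp\lambda_0$, the uniform marginal, and labels that are fair signs independent of the inputs. Then $f_\rho=0$ and $N\asymp m^{\beta/(2+\beta)}\le m^{1/3}$. By Chernoff's bounds, with probability tending to one, $\|b_i\|_{\mathbf x}^2\asymp h^n$ for all $i$.

On this event $A$ has rank $N$, and its nonzero singular values are at least $c\sqrt{\lambda_0}$. If $P_A$ is the orthogonal projection onto its range, then
$$\|f_{\mathbf z,\lambda}\|_\rho\asymp\|f_{\mathbf z,\lambda}\|_{\mathbf x}\asymp\|P_A\mathbf y\|_{\mathbf x}.$$
Given the inputs, $m\|P_A\mathbf y\|_{\mathbf x}^2$ has mean $N$ and variance at most $2N$. Hence $\|f_{\mathbf z,\lambda}\|_\rho^2\asymp N/m\asymp\lambda_0^2$ with probability tending to one. In that case $\|f_{\mathbf z,\lambda}\|_\infty^2\le CN^2/m\to0$, so clipping has no effect. ∎

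The pairs above vary with $m$. The exponent $q/\theta$ is also an obstruction for a single learning problem.

**Proposition 9.** *Let $n\le\tau<\infty$ and $0<q<1$. There is one pair $(K,\rho)$ satisfying (1.1), $(L_\tau)$ and $(A_q)$ such that, for all $m$ and $1\le t\le m$, with probability at least $e^{-t}$,*
$$\inf_{f\in\mathcal H_{K,\mathbf z}}\|f-f_\rho\|_\rho^2\ge c(t/m)^{q/\theta}.$$

*Proof.* Let $\rho_X$ have density proportional to $|u|^{\tau-n}$. Among the dyadic cubes of side $h$, the one at the origin has the least mass, namely $h^\tau$. So $(L_\tau)$ holds. For $j\ge1$ put
$$\psi_j(v)=b(2^jv-(1,\dots,1)),\qquad\phi_j(u)=\cos(4\pi ju_1),\qquad\sigma_j=2^{-j(s+\tau/2)}.$$
For a small constant $c$, define
$$K(u,v)=c\sum_j2^{-js}\phi_j(u)\psi_j(v),\qquad y=f_\rho(x)=c\sum_j\sigma_j^q\phi_j(x).$$
The terms of $K$ have disjoint supports and uniformly bounded $C^s$ norms, so (1.1) holds.

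We have $\phi_j=L_Kg_j$ for a multiple $g_j$ of $\psi_j$ with $\|g_j\|_\rho\le C/\sigma_j$. Truncating the series for $f_\rho$ at an index $J$ with $\sigma_J^2\asymp\lambda$ gives
$$\mathcal D(\lambda)\le C(\sigma_J^{2q}+\lambda\sigma_J^{2q-2})\le C\lambda^q.$$

Take the least $j$ with $\rho_X(\operatorname{supp}\psi_j)\le t/(2m)$. With probability at least $e^{-t}$ this support contains no input, and then $\mathcal H_{K,\mathbf z}\subset\operatorname{span}\{\phi_i:i\ne j\}$. The $\phi_i$ are orthogonal for Lebesgue measure on $[1/2,1]^n$, where the density is bounded below. The squared error is therefore at least $c\sigma_j^{2q}\ge c(t/m)^{q/\theta}$. ∎
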